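# Confidence Sets for the Emergence Date of a Bubble Hidden by an Unobserved Fundamental

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the emergence date of a bubble with mildly explosive root $1+\rho$ when only its sum with a random walk fundamental is observed. The shocks are independent over time with bounded fourth moments, and fundamental volatility may vary in an unknown way. The bubble shocks have constant variance $q$, and the bubble is visible for a fixed fraction of the $T$ observations. If the bubble starts from zero, the least squares date is late, and the likelihood ratio sets of Kurozumi and Skrobotov (2025) have coverage tending to zero. We construct sets with uniformly correct asymptotic coverage by comparing the discounted peak price with an estimate of $q$. Suppose that the bubble starts from zero and that its shocks are uncorrelated with the fundamental. Then the 90% set has asymptotic length at most about $3.12/\rho$ whenever $q\sqrt{\rho T}\to\infty$. Gaussian lower bounds show that this condition is necessary for any valid set to contain only $o_p(T)$ dates, that the order $1/\rho$ is optimal, and that the constant is optimal when $q\to0$. In that Gaussian case we also determine which dates cannot be excluded if the initial size of the bubble, and then also its correlation with the fundamental, is unknown.

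## 1. Introduction

The recursive unit root tests of Phillips, Wu and Yu (2011) and Phillips, Shi and Yu (2015) turned the dating of bubbles into a statistical problem. Least squares dates have been studied by Harvey, Leybourne and Sollis (2017), Pang et al. (2018), Pang, Du and Chong (2021), Kurozumi and Skrobotov (2023), and Kejriwal, Nguyen and Perron (2025). Sarkar and Wells (2026) treat date-stamping under persistent volatility. Kurozumi and Skrobotov (2025) (hereafter KS) obtain confidence sets by inverting tests for the break date, following Elliott and Müller (2007). Their application shows what such sets are wanted for: it asks whether a Japanese stock market bubble could have begun with a change in monetary policy.

In this literature the observed series is a single autoregression whose root changes, so the whole price starts to compound at the emergence date. The pricing theory that motivates the tests is different. There the price is a fundamental plus a bubble, and only the bubble compounds. Wu (1997) and Krabbe (2026) estimate a bubble component by state space methods. Astill et al. (2025) point out the discrepancy between the two formulations and develop a test for the presence of a bubble in an unobserved components model. We know of no confidence set or lower bound for the emergence date in such a model. The difficulty is that a young bubble is concealed by the fundamental. Once it becomes visible, it resembles an older bubble with smaller shocks.

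This article determines when the emergence date can nevertheless be recovered. We assume serially independent shocks, a constant variance $q$ for the bubble shocks, unknown time-varying volatility for the fundamental, and a visible phase whose length is proportional to $T$. There are three findings.

1. If the bubble starts from zero, the least squares date and the likelihood ratio sets of KS are late by at least $\log(\rho T/q)/(2\rho)-O_p(1/\rho)$ periods.
2. If, in addition, the two kinds of shocks are uncorrelated, a uniformly valid set of length $O_p(1/\rho)$ exists whenever $q\sqrt{\rho T}\to\infty$. At nondegenerate Gaussian laws this condition is necessary even for $o_p(T)$ dates, and the rate is optimal. If $q\to0$, our constant is optimal as well. The date is then located within a stretch of the sample that, taken alone, cannot be distinguished from a random walk.
3. Valid sets remain available when the initial size and the correlation are unknown. At the same Gaussian laws with $q\to0$, we find the cost of dropping each restriction, to within $O(1/\rho)$ periods.

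Several ingredients come from earlier work. Discounting a late price to a candidate date is implicit in the statistics of KS, who compare the result with the scale $\sqrt T$ of a random walk. It also underlies estimation of the age of a branching process (Stigler, 1970); Chigansky, Jagers and Klebaner (2016) study the related problem of an unknown initial size. The forward representation of an explosive process is classical (Anderson, 1959; Phillips and Magdalinos, 2007). Our estimator of $q$ is related to the variance ratios of Poterba and Summers (1988). We eliminate $q$ in the manner of Berger and Boos (1994), and the uninformative sets below the threshold parallel Dufour (1997). What is added here is that mean reversion around the explosive path measures the scale from which the bubble grew, together with the optimality theory that follows from this.

Section 2 sets out the model. Section 3 examines the existing methods and constructs the new sets. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

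## 2. Model and Assumptions

We observe $y_1,\ldots,y_T$, with $y_0=0$. Up to the emergence date $T_e$, the price follows $y_t=y_{t-1}+\varepsilon_t$. Afterwards,

$$
y_t=f_t+b_t,\qquad f_t=f_{t-1}+u_t,\qquad
b_t=\begin{cases}\phi b_{t-1}+\eta_t,& T_e<t\le T_c,\\ \psi_t b_{t-1}+\eta_t,& T_c<t\le T.\end{cases}
\tag{1}
$$

Here $\phi=1+\rho>1$ and $T_c$ is the collapse date. The initial values are $b_{T_e}=\zeta$ and $f_{T_e}=y_{T_e}-\zeta$, and we call $\zeta$ the *seed*. We set $\eta_t=0$ and $u_t=\varepsilon_t$ for $t\le T_e$, and write $\varepsilon_t=u_t+\eta_t$ for all $t$.

Fix constants $K\ge3$ and $\nu\in(0,1/4)$. Every other feature of the model may depend on $T$.

**Assumption 1.**

(a) The pairs $(u_t,\eta_t)$ are independent over $t$ and have mean zero. Moreover $\sigma_t^2:=E\varepsilon_t^2\ge1/K$, $E\varepsilon_t^4\le K$ and $E\eta_t^4\le K$.

(b) For $T_e<t\le T_c$, $E\eta_t^2=q\in(0,1]$ and $E\eta_t^4\le Kq^2$.

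(c) $E\zeta^2\le KT$, and $(\zeta,\varepsilon_1,\ldots,\varepsilon_{T_e})$ is independent of the shocks dated after $T_e$.

No smoothness is required of $\sigma_t^2$. Define

$$
r:=\log\phi,\qquad D:=\frac{\log(1/q)}{2r},\qquad T_v:=T_e+D,\qquad \Lambda:=q\sqrt{\rho T}.
$$

A bubble without a seed has size of order $\rho^{-1/2}$ at $T_v$. This is the size of the random walk fluctuations over $1/\rho$ periods, so we call $T_v$ the *visibility date*.

**Assumption 2.**

(a) $T^{-1+\nu}\le\rho\le T^{-\nu}$.

(b) $T_e\ge0$ and $T_v+\nu T\le T_c\le T$.

(c) The $\psi_t$ are nonrandom, $|\psi_t|\le1$, and $|\psi_{T_c+1}|\le1-1/T$ if $T_c<T$.

Part (c) covers an instantaneous crash, a gradual collapse followed by a recovery, and a bubble that is still growing at the end of the sample.

Let $\gamma_t:=Eu_t\eta_t$. We consider three nested classes of specifications:

- $\mathcal P_2$ contains all specifications satisfying Assumptions 1 and 2.
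- $\mathcal P_1\subset\mathcal P_2$ requires $\gamma_t=0$ for $T_e<t\le T_c$.
- $\mathcal P_0\subset\mathcal P_1$ also requires $\zeta=0$.

The model of KS is the case in which $\zeta=y_{T_e}$ and $u_t=0$ after $T_e$. With $y_0=0$ and i.i.d. shocks of unit variance and finite fourth moment, it belongs to $\mathcal P_1$ for suitable $K$ and $\nu$.

Fix $\delta\in(0,1)$. A set of dates $\mathcal C$ is *valid over* $\mathcal P_j$ if

$$
\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_j}P(T_e\in\mathcal C)\ge1-\delta .
$$

We write $|\mathcal C|$ for the number of its elements. The notation $\mathcal C\subset_p[a,b]$ means that the largest distance from a point of $\mathcal C$ to $[a,b]$ is $O_p(1/\rho)$. Finally, $z_p$ is the two-sided standard normal critical value at level $p$, and $\chi^2_{1,p}$ is the $p$ quantile of $\chi_1^2$.

## 3. Construction of the Confidence Sets

### 3.1 Methods Based on a Single Autoregression

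In this subsection only, treat $T_c$ as known. Restrict the candidate dates $k$ to $[\omega T_c,(1-\omega)T_c]$, where $\omega\in(0,\nu)$ is a trimming fraction. The least squares date $\hat T_e$ minimizes

$$
SSR(k):=\sum_{t\le k}(\Delta y_t)^2+\min_{\varphi}\sum_{k<t\le T_c}(y_t-\varphi y_{t-1})^2 .
$$

Let $\hat\phi=1+\hat\rho$ be the least squares root from any subsample ending at $T_c$. Let $\tilde\sigma^2$ be any variance estimator with $1/\tilde\sigma^2=O_p(1)$. KS reject the date $k$ if

$$
\frac{N(k,k_2)}{T\hat\phi^{2(k_2-k)}\tilde\sigma^2/2}<\frac kT\,\chi^2_{1,\delta/2}.
\tag{2}
$$

The numerator $N(k,k_2)$ is either $2\sum y_{t-1}\Delta y_t-\hat\rho\sum y_{t-1}^2$ or $y_{k_2}^2-\hat\rho\sum y_{t-1}^2$, with sums over $k<t\le k_2$. The date $k_2$ minimizes it over $[k+\lfloor\omega T_c\rfloor,T_c]$. Let $\mathcal C_{KS}$ be the set of dates that (2) does not reject. With the first numerator it contains their $\mathrm{LR}_a^e$ set. With the second it contains their recommended $\mathrm{LE}^e$ set.

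**Theorem 1.** *Consider a sequence in $\mathcal P_2$ with $\zeta=0$ and $T_e\ge\nu T$. Let $T_d:=T_e+\log(\rho T/q)/(2r)$. Then*

$$
\{\hat T_e\}\subset_p[T_d,T_c]\qquad\text{and}\qquad \mathcal C_{KS}\subset_p[T_d,T_c].
$$

*In particular, $\rho(\hat T_e-T_e)\to\infty$ in probability and $P(T_e\in\mathcal C_{KS})\to0$.*

At $T_d$ the bubble has become comparable to the level of the fundamental. The delay arises even for fixed $q$. It does not conflict with the theorems of KS, because in their model the bubble has this size from the outset.

### 3.2 Estimation of the Excess Variance

From now on $T_c$ is unknown. Let $\hat T_c$ maximize $|y_t|$, and let $\hat\phi=1+\hat\rho$ be the least squares root over $1\le t\le\hat T_c$. For $0\le k\le\hat T_c$, define the squared discounted peak

$$
A_k:=(\hat\phi^2-1)\,\hat\phi^{2(k-\hat T_c)}\,y_{\hat T_c}^2 .
\tag{3}
$$

In $\mathcal P_0$, $A_{T_e}/q$ is asymptotically $\chi_1^2$. Since $A_k$ is exponential in $k$, this would locate $T_e$ to within $O_p(1/\rho)$ if $q$ were known. The explosive path alone cannot reveal $q$, because its scale depends on $(q,T_e)$ essentially through $q\phi^{-2T_e}$.

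To find $q$, solve the bubble equation forward:

$$
b_t=\phi^{t-T_c}b_{T_c}-w_t,\qquad w_t:=\sum_{j=t+1}^{T_c}\phi^{t-j}\eta_j,\qquad T_e\le t\le T_c .
\tag{4}
$$

After the exponential trend is removed, the price is a random walk minus the mean-reverting process $w_t$. Fundamental shocks are permanent in the detrended series, whereas bubble shocks are transitory. The two can therefore be separated.

Use the window $W:=\{t:\hat T_c-\nu T<t\le\hat T_c-T/\log T\}$. Define the detrended increments and their sample variance by

$$
\hat\xi_t:=\Delta y_t-\hat\rho\,\hat\phi^{t-1-\hat T_c}y_{\hat T_c},\qquad \hat\sigma^2:=\frac1{|W|}\sum_{t\in W}\hat\xi_t^2 .
$$

With sums over pairs $s<t$ in $W$, let

$$
\hat e:=-\frac{\hat\phi(\hat\phi+1)^2}{|W|}\sum_{s<t}\hat\phi^{s-t}\hat\xi_s\hat\xi_t,
\qquad
\hat s:=\frac{\hat\phi(\hat\phi+1)^2}{|W|}\Big(\sum_{s<t}\hat\phi^{2(s-t)}\hat\xi_s^2\hat\xi_t^2\Big)^{1/2}.
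\tag{5}
$$

Put $e_t:=q+(\phi+1)\gamma_t$ for $T_e<t\le T_c$, and $e_t:=0$ for $t\le T_e$. Up to the term $\rho\gamma_t$, this is the *excess variance* $\operatorname{Var}\varepsilon_t-\operatorname{Var}u_t$. Let $\bar e$ be its average over the window formed with the true $T_c$. In $\mathcal P_1$, $\bar e=q$. Lemma 2 shows that $\hat e$ estimates $\bar e$ with standard error $\hat s$, which is of order $(\rho T)^{-1/2}$.

The procedures below use the trimming constant $\nu$ but not $K$. If $\hat\phi\le1$ or a statistic is undefined, they report all dates.

### 3.3 Confidence Set for a Bubble That Starts from Zero

For $p\in(0,1)$, let $I_p=[\underline x_p,\overline x_p]$ be determined by

$$
P(\chi_1^2\in I_p)=1-p,\qquad \underline x_p\exp(-\underline x_p)=\overline x_p\exp(-\overline x_p).
$$

Then $\ell_p:=\frac12\log(\overline x_p/\underline x_p)$ is the length of the shortest interval that contains $\log|N(0,1)|$ with probability $1-p$. For example, $I_{0.1}\approx[0.0121,\,6.26]$ and $\ell_{0.1}\approx3.12$.

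We test the joint hypothesis $(T_e,q)=(k,x)$ and project onto $k$. The part of the level spent on $q$ is $\pi(x):=\delta/(2+x/\hat s)$, which vanishes when $x$ is many standard errors from zero. This gives

$$
\mathcal C_0:=\Big\{k:\ |\hat e-x|\le z_{\pi(x)}\hat s\ \text{ and }\ A_k/x\in I_{\delta-\pi(x)}\ \text{ for some }x>0\Big\}.
\tag{6}
$$

### 3.4 Confidence Sets with an Unknown Seed or Correlation

A seed can make $A_{T_e}$ large, so only the left tail of $A_k$ remains usable. To exclude late dates, we test whether the price was already moving explosively before $k$, using

$$
R_k:=\frac{\sum_{t\le k}\hat\phi^{t-k}\Delta y_t}{\big(\sum_{t\le k}\hat\phi^{2(t-k)}(\Delta y_t)^2\big)^{1/2}}\quad\text{for }k\ge1/\hat\rho,
\qquad R_k:=0\quad\text{otherwise}.
$$

With correlated shocks, $\bar e$ differs from $q$ but still bounds it from below. Indeed $e_t=(\phi+1)E\varepsilon_t\eta_t-\phi q$, so the Cauchy–Schwarz inequality gives

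$$
\bar e\le(\phi+1)\,\bar\sigma\sqrt q,
\tag{7}
$$

where $\bar\sigma^2$ is the window average of $\sigma_t^2$. Accordingly, let

$$
\hat e_-:=\max(\hat e-z_{\delta/3}\hat s,\,0),\qquad \hat q_1:=\hat e_-/2,\qquad \hat q_2:=\hat e_-^2/(8\hat\sigma^2),
$$

and define

$$
\mathcal C_j:=\big\{k:\ A_k\ge\chi^2_{1,\delta/3}\,\hat q_j\ \text{ and }\ |R_k|\le z_{\delta/3}\big\},\qquad j=1,2.
\tag{8}
$$

### 3.5 Coverage and Length

We begin with coverage, which requires no condition on $\Lambda$.

**Theorem 2.** *For $j=0,1,2$, the set $\mathcal C_j$ is valid over $\mathcal P_j$. In addition, $P(\hat T_c=T_c)\to1$ uniformly over $\mathcal P_2$.*

The next result describes the dates that are excluded. Let $T_*:=T_e+\log(1/\Lambda)/(2r)$.

**Theorem 3.**

*(i) Along any sequence in $\mathcal P_0$ with $\Lambda\to\infty$,*

$$
P(T_e\in\mathcal C_0)\to1-\delta,\qquad \rho\operatorname{diam}\mathcal C_0\le\ell_\delta+o_p(1),
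$$

*and*

$$
\mathcal C_0\subset_p\{T_e\},\qquad \mathcal C_1\subset_p[T_e,T_v],\qquad \mathcal C_2\subset_p[T_e-D,T_v].
$$

*(ii) Along any sequence in $\mathcal P_0$, $\mathcal C_0\subset_p[0,\max(T_e,T_*)]$. Along any sequence in $\mathcal P_2$, $\mathcal C_j\subset_p[0,T_v]$ for $j=1,2$.*

*(iii) Along any sequence in $\mathcal P_2$ with $\bar e\sqrt{\rho T}\to+\infty$, $\operatorname{diam}\mathcal C_j=O_p(\rho^{-1}\log T)$ for $j=1,2$.*

In part (i), the 90% set spans at most about 4.5 doubling times of the bubble. This is the length that would be obtained from (3) with $q$ known.

## 4. Lower Bounds for the Confidence Sets

Call a sequence in $\mathcal P_0$ a *Gaussian benchmark* if its shocks are jointly Gaussian and

$$
q+2/K\le\sigma_t^2\le\sqrt K/2\quad(t\le T_c),\qquad T_e\ge\nu T,\qquad T_e+2D\le T_c-\nu T .
\tag{9}
$$

These conditions keep the fundamental nondegenerate and the specification away from the boundary of the class.

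**Theorem 4.** *Let $P=P_T$ be a Gaussian benchmark, and let $\mathcal C$ be any set that is valid over $\mathcal P_0$.*

*(i) For some $c>0$, $\liminf P(|\mathcal C|\ge c/\rho)>0$.*

*(ii) If $\Lambda=O(1)$, then for some $c>0$, $\liminf P(|\mathcal C|\ge cT)>0$.*

*(iii) Suppose $q\to0$. Let $\ell<\ell_\delta$ and $M_T\to\infty$. There are Gaussian specifications $P'_T\in\mathcal P_0$, with the same $\phi$, $q$ and $T_c$ and with emergence dates within $M_T/\rho$ of $T_e$, such that $\liminf P'_T(\rho|\mathcal C|>\ell)>0$.*

*(iv) If $\rho(T_v-k)\to\infty$, the total variation distance between the law of $(y_1,\ldots,y_k)$ and that of a Gaussian random walk with increment variances $\sigma_t^2$ tends to zero.*

By Theorems 2–4, a set valid over $\mathcal P_0$ can contain $o_p(T)$ dates at a Gaussian benchmark if and only if $q\sqrt{\rho T}\to\infty$. For example, let $\rho=T^{-\alpha}$ and $q=T^{-\beta}$ with $\beta>0$. The optimal length is of order $T^\alpha$ for $\beta<(1-\alpha)/2$, and jumps to order $T$ for $\beta\ge(1-\alpha)/2$.

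Part (iv) distinguishes this problem from the usual break date problem. If $q\to0$, then $\rho D\to\infty$. The observations up to $T_e+M/\rho$ then give no sign of a break for any fixed $M$. Nevertheless, if $\Lambda\to\infty$, the later observations locate the break to within $O_p(1/\rho)$.

We next show that the additional width of $\mathcal C_1$ and $\mathcal C_2$ is unavoidable.

**Theorem 5.** *Let $P$ be a Gaussian benchmark with $q\to0$, and let $k=k_T\ge0$ be a sequence of dates. Then $\liminf P(k\in\mathcal C)\ge1-\delta$ in each of the following cases.*

*(i) $\mathcal C$ is valid over $\mathcal P_0$, $\Lambda\to0$, and $\rho(T_*-k)\to\infty$.*

*(ii) $\mathcal C$ is valid over $\mathcal P_1$, $k\ge T_e$, and $\rho(T_v-k)\to\infty$.*

*(iii) $\mathcal C$ is valid over $\mathcal P_2$, $k\le T_e$, and $\rho(k-T_e+D)\to\infty$.*

Because the classes are nested, Theorems 3 and 5 combine to give Table 1.

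**Table 1. Dates that cannot be excluded at a Gaussian benchmark with $q\to0$**

| Validity required over | $\Lambda\to\infty$ | $\Lambda\to0$ |
|---|---|---|
| $\mathcal P_0$: no seed, no correlation | $\{T_e\}$ | $[0,T_*]$ |
| $\mathcal P_1$: unknown seed | $[T_e,\,T_e+D]$ | $[0,\,T_e+D]$ |
| $\mathcal P_2$: unknown seed and correlation | $[T_e-D,\,T_e+D]$ | $[0,\,T_e+D]$ |

Note: $\mathcal C_j$ extends beyond the stated interval by at most $O_p(1/\rho)$. Any valid set retains a date that lies inside the interval by a margin of larger order than $1/\rho$, with probability at least $1-\delta-o(1)$.

When $\Lambda\to0$, even $T_e=0$ cannot be rejected with nontrivial power. This hypothesis has economic interest, since Diba and Grossman (1988) argue that a rational bubble must be present from the start of trading.

**Remark 1.** If the variance of the fundamental shocks were known to be constant, the rise in $\sigma_t^2$ at $T_e$ would be a second source of information, and these lower bounds would not apply. We do not impose this, in line with the literature on bubbles under nonstationary volatility (Harvey et al., 2016). The specifications compared in our proofs have price shock variances $\sigma_t^2$ that differ only by $O(\rho)$.

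## 5. Concluding Remarks

When a bubble grows on top of a fundamental, the dates at which it emerges, becomes visible, and dominates the price are different. The least squares and likelihood ratio methods examined here place the emergence no earlier than the last of these dates, up to $O_p(1/\rho)$. The first can be recovered from the peak price and the excess variance, provided that the excess variance is statistically detectable.

The results are asymptotic and exclude local-to-unity roots. We have not examined finite-sample performance. We also rely on serially independent shocks and on a constant variance of the bubble shocks. Some restriction of the latter kind is needed, because a bubble whose initial shocks may be arbitrarily small cannot be told apart from one that starts later. The optimal constant for fixed $q$ and inference on the recovery date in model (1) remain open.

## Appendix

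Write $\tau=T_e$ and $n=T_c$. We argue along an arbitrary sequence of specifications, passing to subsequences where convenient. This yields the uniform statements. The letters $C$ and $c$ denote positive constants that do not depend on $T$. A random sequence is *polynomial* if it is $O_p(T^a)$ for some $a$, and *negligible* if it is $o_p(T^{-a})$ for every $a$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_4$ is the $L^4$ norm.

We often use $r\le\rho$, $r/\rho\to1$, $\rho T\ge T^\nu$ and $q=\phi^{-2D}$.

Define $w_t$ by the sum in (4) for all $0\le t\le n$. Assumption 1 gives $\|w_t\|_4\le C\sqrt{q/\rho}$. Let

$$
Z:=\zeta+w_\tau=\phi^{\tau-n}b_n,\qquad G:=Z\sqrt{(\phi^2-1)/q},
$$

$$
\xi_t:=\varepsilon_t-\rho w_{t-1},\qquad g_t:=\rho\phi^{t-1-\tau}\mathbf 1\{t\le\tau\}.
$$

For $t>\tau$ we have $\Delta y_t=\varepsilon_t+\rho b_{t-1}$. For $t\le\tau$ we have $w_{t-1}=\phi^{t-1-\tau}w_\tau$. Together with (4), these give

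$$
\Delta y_t=\rho\phi^{t-1-n}b_n+\xi_t-\zeta g_t,\qquad 1\le t\le n.
\tag{A.1}
$$

In vector form, $\xi=\varepsilon-H\eta$ with $H_{tj}=\rho\phi^{t-1-j}\mathbf 1\{j\ge t\}$. The row and column sums of $H$ are at most one, so $\|H\|\le1$. Also $\sum_t g_t^2\le\rho$.

Put $\theta_t:=E\varepsilon_t\eta_t$, $v_t:=\operatorname{Var}w_t$, and

$$
\kappa_t:=\operatorname{Cov}(w_{t-1},\xi_t)=\theta_t/\phi-\rho v_{t-1}.
$$

For $s<t$, both $\varepsilon_s$ and $w_{s-1}-\phi^{s-t}w_{t-1}$ are independent of $\xi_t$. Therefore

$$
E\xi_s\xi_t=-\rho\phi^{s-t}\kappa_t\quad(s<t),\qquad E\xi_t^2=\sigma_t^2-2\rho\theta_t/\phi+\rho^2v_{t-1}.
\tag{A.2}
$$

For $t>\tau$, $\theta_t=q+\gamma_t$ and $\rho v_{t-1}=q(1-\phi^{-2(n-t+1)})/(\phi+1)$. For $t\le\tau$, $\theta_t=0$ and $\rho v_{t-1}\le q\phi^{2(t-1-\tau)}$. Hence

$$
\kappa_t=\frac{e_t}{\phi(\phi+1)}+\tilde\kappa_t,\qquad \sum_{t\le n}|\tilde\kappa_t|\le\frac{Cq}\rho,\qquad \sum_{t\le n}\tilde\kappa_t^2\le\frac{Cq^2}\rho .
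\tag{A.3}
$$

**Lemma 1.** *The following hold in $\mathcal P_2$.*

*(i) For each $x>0$, $\limsup P(G^2\le x)\le P(\chi_1^2\le x)$. Thus $1/G=O_p(1)$. If $\zeta=0$, then $G\Rightarrow N(0,1)$.*

*(ii) $1/b_n$ is negligible, and $y_t=\phi^{t-n}b_n+d_t$ for $0\le t\le n$, with $\max_t|d_t|$ polynomial. Moreover $P(\hat T_c=n)\to1$.*

*(iii) For the least squares root from any subsample ending at $n$, $b_n(\hat\phi-\phi)$ is polynomial.*

*(iv) Both $\max_{0\le k\le n}|A_k/(qG^2\phi^{2(k-\tau)})-1|$ and $\max_{t\in W}|\hat\xi_t-\xi_t|$ are negligible.*

**Proof of Lemma 1:** (i) The variable $G_0:=w_\tau\sqrt{(\phi^2-1)/q}$ is a sum of independent terms. Its variance is $1-\phi^{-2(n-\tau)}\to1$, and the fourth moments of its terms sum to $O(\rho)$. By Lyapunov's theorem, its distribution function converges uniformly to the standard normal one. Now $G-G_0$ is independent of $G_0$, and among intervals of a given length the centered one has the largest normal probability. The claims follow by conditioning on $\zeta$.

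(ii) We have $b_n=G\phi^{n-T_v}/\sqrt{\phi^2-1}$ and $\rho(n-T_v)\ge\nu T^\nu$, so $1/b_n$ is negligible. The remainder is $d_t=f_t-w_t$ for $t\ge\tau$ and $d_t=y_t-\phi^{t-\tau}Z$ for $t<\tau$. In both cases $Ed_t^2\le CT$.

Up to terms that are polynomial uniformly in $t$, it follows that $|y_n|=|b_n|$ and $|y_t|\le|b_n|/\phi$ for $t<n$. By Assumption 2(c), $|y_t|\le(1-1/T)|b_n|$ for $t>n$ in the same sense. Since $|b_n|/T$ dominates every polynomial sequence, $P(\hat T_c=n)\to1$.

(iii) We have $y_t-\phi y_{t-1}=d_t-\phi d_{t-1}$. The Cauchy–Schwarz inequality gives

$$
|\hat\phi-\phi|\le\Big(\sum_{t\le n}(d_t-\phi d_{t-1})^2\Big)^{1/2}\Big/\,|y_{n-1}|,
$$

and $y_{n-1}/b_n\to1$ in probability.

(iv) By (ii) and (iii), each of $y_n/b_n$, $\hat\rho/\rho$ and $(\hat\phi/\phi)^j$ differs from one by a polynomial sequence divided by $|b_n|$, uniformly in $|j|\le2T$. This proves the claim about $A_k$. On $\{\hat T_c=n\}$, every $t\in W$ exceeds $\tau$. By (A.1), $|\hat\xi_t-\xi_t|$ is then at most a polynomial sequence times $\phi^{-T/\log T}$, which is negligible. ∎

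From now on, we identify $W$ with the nonrandom window formed with $n$. All sums over $s<t$ below run over $W$. Let

$$
V:=\sum_{s<t}\phi^{2(s-t)}\sigma_s^2\sigma_t^2,\qquad s_T:=\phi(\phi+1)^2\sqrt V/|W|.
$$

Then $V\asymp T/\rho$ and $s_T\asymp(\rho T)^{-1/2}$.

**Lemma 2.** *In $\mathcal P_2$, $(\hat e-\bar e)/s_T=O_p(1)$, $\hat s/s_T=1+o_p(1)$ and $\hat\sigma^2-\bar\sigma^2=o_p(1)$. If $q\to0$, then $(\hat e-\bar e)/s_T\Rightarrow N(0,1)$.*

**Proof of Lemma 2:** By Lemma 1, we may replace $(\hat\phi,\hat\xi_t)$ by $(\phi,\xi_t)$ with negligible error. Write

$$
S:=\sum_{s<t}\phi^{s-t}\xi_s\xi_t=\xi^\top\Omega\xi,
$$

where $\Omega$ is symmetric with zero diagonal and $\|\Omega\|_F^2\le CT/\rho$. With $t_0:=\min W$, (A.2) and (A.3) give

$$
ES=-\sum_{t\in W}\kappa_t\,\frac{1-\phi^{-2(t-t_0)}}{\phi+1}=-\frac{|W|\,\bar e}{\phi(\phi+1)^2}+O(1/\rho).
$$

The remainder is $o(\sqrt V)$, so it suffices to study $(S-ES)/\sqrt V$.

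Suppose that $(X_t,Y_t)$ are independent centered pairs with $\|X_t\|_4\le a$ and $\|Y_t\|_4\le a'$. For any matrix $F$,

$$
\operatorname{Var}(X^\top FY)\le2a^2a'^2\|F\|_F^2,
\tag{A.4}
$$

because the terms $F_{ii}X_iY_i$ and $F_{ij}X_iY_j+F_{ji}X_jY_i$, $i<j$, are mutually uncorrelated. Now decompose

$$
S=\varepsilon^\top\Omega\varepsilon-2\varepsilon^\top\Omega H\eta+\eta^\top H^\top\Omega H\eta .
$$

The first term has mean zero and variance $V$. By (A.4) and $\|H\|\le1$, the other two have variance at most $CqV$. This proves tightness. If $q\to0$, it also reduces the limit law to that of the first term.

Write that term as the martingale $\sum_{t\in W}\varepsilon_tm_t$, where

$$
m_t:=\sum_{s\in W,\,s<t}\phi^{s-t}\varepsilon_s=(L\varepsilon)_t,\qquad \|L\|\le1/\rho,\qquad \|L\|_F^2\le T/\rho .
$$

Its conditional variance $\sum_t\sigma_t^2m_t^2$ has mean $V$. By (A.4), it has variance at most $C\|L\|^2\|L\|_F^2\le CT/\rho^3=o(V^2)$. In addition, $\sum_tE(\varepsilon_tm_t)^4\le CT/\rho^2=o(V^2)$. After division by $\sqrt V$, the conditional variance thus tends to one and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the standard normal limit.

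For $\hat s$, note that $\|\xi_t-\varepsilon_t\|_4\le C\sqrt\rho$. Hölder's inequality gives $E|\xi_s^2\xi_t^2-\varepsilon_s^2\varepsilon_t^2|\le C\sqrt\rho$. Hence

$$
\sum_{s<t}\phi^{2(s-t)}\xi_s^2\xi_t^2=\sum_{s<t}\phi^{2(s-t)}\varepsilon_s^2\varepsilon_t^2+o_p(V).
$$

The sum on the right has mean $V$. Expand it in the independent variables $\varepsilon_t^2-\sigma_t^2$. The linear part has variance $O(T/\rho^2)$ and the quadratic part has variance $O(T/\rho)$. Both are $o(V^2)$, so $\hat s/s_T\to1$ in probability. The claim about $\hat\sigma^2$ follows from the same replacement and Chebyshev's inequality. ∎

**Proof of Theorem 1:** Set $b_t=0$ and $f_t=y_t$ for $t\le\tau$. By the definition of $T_d$,

$$
\frac{q\,\phi^{2(t-\tau)}}{\phi^2-1}\le T\phi^{2(t-T_d)}.
\tag{A.5}
$$

*The confidence set.* We have $2\sum_{k<t\le k_2}y_{t-1}\Delta y_t\le y_{k_2}^2$. On the event $\hat\rho>0$, whose probability tends to one, both numerators in (2) are therefore at most $y_{k_2}^2$. Since $k\ge\omega\nu T$, any $k\in\mathcal C_{KS}$ satisfies

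$$
y_{k_2}^2\,\hat\phi^{2(k-k_2)}\ge cT\tilde\sigma^2\qquad\text{with } k_2-k\ge\lfloor\omega n\rfloor .
$$

By Lemma 1(ii)–(iii) and (A.5), with probability tending to one the left side is at most $4G^2T\phi^{2(k-T_d)}$ plus a negligible term, uniformly in $k$ and $k_2$. Since $G$ and $1/\tilde\sigma^2$ are $O_p(1)$, we obtain $\max_{k\in\mathcal C_{KS}}\phi^{2(T_d-k)}=O_p(1)$.

*The least squares date.* Let $\tilde\varepsilon_t:=y_t-\phi y_{t-1}=\varepsilon_t-\rho f_{t-1}$. Then

$$
SSR(k)=\sum_{t\le k}(\Delta y_t)^2+\sum_{k<t\le n}\tilde\varepsilon_t^2-\frac{\big(\sum_{k<t\le n}y_{t-1}\tilde\varepsilon_t\big)^2}{\sum_{k<t\le n}y_{t-1}^2}.
$$

Divide the numerator and denominator of the last term by $b_n^2$. The variables $y_t/b_n$ are uniformly negligible for $t\le(1-\omega)n$, $\max_t|\tilde\varepsilon_t|$ is polynomial, and the denominator is at least $1-o_p(1)$. Thus the last term varies only negligibly over the candidate dates.

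For large $T$, $k_0:=\lfloor T_d\rfloor$ is a candidate date. Up to a negligible error, uniformly in $k<k_0$,

$$
SSR(k)-SSR(k_0)=\sum_{k<t\le k_0}\big\{\rho^2f_{t-1}^2-\rho^2b_{t-1}^2-2\rho y_{t-1}\varepsilon_t\big\}.
$$

By (A.5), $Eb_t^2\le T\phi^{2(t-T_d)}$. Hence $\rho^2\sum_{t\le k_0}b_{t-1}^2=O_p(\rho T)$, and $Ey_t^2\le CT$ for $t\le k_0$. Doob's inequality gives $\max_{j\le k_0}|\sum_{t\le j}y_{t-1}\varepsilon_t|=O_p(T)$. For fixed $M$, $f_t-f_{k_0}=o_p(\sqrt T)$ uniformly over the last $M/\rho+1$ dates before $k_0$. Consequently,

$$
\min_{k\le k_0-M/\rho}\frac{SSR(k)-SSR(k_0)}{\rho T}\ge M\,\frac{f_{k_0}^2}T-O_p(1)-o_p(1),
$$

where the $O_p(1)$ term does not depend on $M$. Since $\operatorname{Var}f_{k_0}\ge\nu T/K$, Lyapunov's theorem gives $T/f_{k_0}^2=O_p(1)$. For large $M$, the right side is therefore positive with limiting probability arbitrarily close to one. This proves $\{\hat T_e\}\subset_p[T_d,n]$.

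The final assertions follow from $\rho(T_d-\tau)\ge\frac12\log(\rho T)\to\infty$. ∎

**Proof of Theorem 2:** The claim about $\hat T_c$ is Lemma 1(ii).

*The set $\mathcal C_0$.* Pass to a subsequence along which $q/s_T\to\lambda\in[0,\infty]$. Then $\pi(q)\to\pi_\infty:=\delta/(2+\lambda)$ in probability. Evaluate the two conditions in (6) at $(k,x)=(\tau,q)$.

If $\lambda<\infty$, then $q\to0$, and by Lemma 2 the first condition fails with limiting probability $\pi_\infty$. If $\lambda=\infty$, its critical value diverges, and by tightness it fails with limiting probability $0=\pi_\infty$. By Lemma 1, $A_\tau/q\Rightarrow\chi_1^2$, so the second condition fails with limiting probability $\delta-\pi_\infty$. The two probabilities sum to $\delta$.

*The sets $\mathcal C_1$ and $\mathcal C_2$.* If $\tau\notin\mathcal C_j$, then one of the events

$$
\{A_\tau<\chi^2_{1,\delta/3}\,q\},\qquad\{|R_\tau|>z_{\delta/3}\},\qquad\{\hat q_j>q\}
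$$

occurs. We show that each has probability at most $\delta/3+o(1)$. For the first, this is Lemma 1(i) and (iv).

For the second, suppose first that $\rho\tau<1/2$. Then $R_\tau=0$ with probability tending to one. If $\rho\tau\ge1/2$, the independent variables $\phi^{t-\tau}\varepsilon_t$, $t\le\tau$, have total variance of exact order $1/\rho$, and their fourth moments sum to $O(1/\rho)$. Their self-normalized sum is asymptotically standard normal by Lyapunov's theorem and Chebyshev's inequality. Replacing $\phi$ by $\hat\phi$ has a negligible effect.

For the third, pass to a subsequence along which $q$ converges. If the limit is zero, Lemma 2 gives $\hat e-z_{\delta/3}\hat s\le\bar e$ with probability at least $1-\delta/3-o(1)$. If the limit is positive, it gives $\hat e-z_{\delta/3}\hat s\le\bar e+o_p(1)$. In either case, with probability at least $1-\delta/3-o(1)$,

$$
\hat e_-\le2q\quad\text{in }\mathcal P_1,\qquad \hat e_-\le\hat\sigma\sqrt{8q}\quad\text{in }\mathcal P_2 .
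$$

The first bound uses $\bar e=q$. The second uses (7) and $\phi+1\to2<\sqrt8$. They imply $\hat q_1\le q$ and $\hat q_2\le q$, respectively. ∎

**Proof of Theorem 3:** *The set $\mathcal C_0$.* Chebyshev's inequality gives $z_p\le p^{-1/2}$. Any $x$ satisfying the first condition in (6) therefore obeys

$$
(x-\hat e)^2\le\hat s(2\hat s+x)/\delta .
\tag{A.6}
$$

It follows that $x\le C(|\hat e|+\hat s)=O_p(q+q/\Lambda)$. The second condition in (6) implies $A_k\le\overline x_{\delta/2}\,x$. By Lemma 1, $\max_{k\in\mathcal C_0}\phi^{2(k-\tau)}=O_p(1+1/\Lambda)$. This is the first claim of (ii).

If $\Lambda\to\infty$, then $\hat e/q\to1$ and $\hat s/q\to0$ in probability. By (A.6), $x/q\to1$ and $\pi(x)\to0$ in probability, uniformly over such $x$. Thus every $k\in\mathcal C_0$ satisfies

$$
\underline x_\delta(1-o_p(1))\le G^2\phi^{2(k-\tau)}\le\overline x_\delta(1+o_p(1)),
$$

with error terms that do not depend on $k$. This gives the bound on the diameter, $\mathcal C_0\subset_p\{\tau\}$, and $\limsup P(\tau\in\mathcal C_0)\le1-\delta$. Theorem 2 gives the matching lower bound on coverage.

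*The upper ends of $\mathcal C_1$ and $\mathcal C_2$.* Let $M_T\to\infty$. We show that in $\mathcal P_2$,

$$
\min_{T_v+M_T/\rho\le k\le n}|R_k|\to\infty\quad\text{in probability}.
\tag{A.7}
$$

Since $M_T$ is arbitrary, this will complete (ii).

Replacing $\hat\phi$ by $\phi$ changes each weight by a negligible relative amount. By the Cauchy–Schwarz inequality, it changes $R_k$ negligibly, uniformly in $k$. Multiply the numerator and denominator of $R_k$ by $\sqrt{\phi^2-1}$, and use

$$
\Delta y_t=\rho\phi^{t-1-\tau}Z\,\mathbf 1\{t>\tau\}+\varepsilon_t-\rho w_{t-1}\mathbf 1\{t>\tau\}.
$$

Put $a_k:=|G|\phi^{k-T_v}$. In absolute value, the first term contributes

$$
a_k\,\frac{\phi\,(1-\phi^{-2(k-\tau)})}{\phi+1}\ge\frac{a_k}3
$$

to the numerator, for large $T$ and $k$ in the range of (A.7). The denominator is a Euclidean norm, and the first term contributes at most $C\sqrt\rho\,a_k$ to it.

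We claim that the other two terms contribute $O_p(1)\,\phi^{(k-T_v)/2}$ to both, uniformly in $k\ge T_v$. For $t\le k$,

$$
\phi^{t-k}\phi^{-(k-T_v)/2}\le\phi^{-|t-T_v|/2}.
$$

The claim follows for the denominator and for the $w$ part of the numerator, because

$$
\rho\sum_t\phi^{-|t-T_v|}\big(|\varepsilon_t|+\rho|w_{t-1}|\big)^2\qquad\text{and}\qquad\rho^{3/2}\sum_t\phi^{-|t-T_v|/2}|w_{t-1}|
$$

have bounded expectations.

For the $\varepsilon$ part, we use the inequality of Hájek and Rényi (1955). For independent centered $X_t$ and nonincreasing $h_t>0$, it states that

$$
P\Big(\max_kh_k\Big|\sum_{t\le k}X_t\Big|\ge x\Big)\le x^{-2}\sum_th_t^2\,EX_t^2 .
$$

Take $X_t=\sqrt\rho\,\phi^{t-T_v}\varepsilon_t$ and $h_t=\phi^{-3\max(t-T_v,0)/2}$. The sum on the right is at most $C\rho\sum_t\phi^{-|t-T_v|}\le C$, which proves the claim.

Since $1/G=O_p(1)$, these contributions are $o_p(1)\,a_k$ uniformly in the range of (A.7). Hence $|R_k|\ge(1/3-o_p(1))/(C\sqrt\rho+o_p(1))$ there, and (A.7) follows.

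*The lower ends of $\mathcal C_1$ and $\mathcal C_2$.* Suppose $\bar e\sqrt{\rho T}\to+\infty$. By Lemma 2, $\hat e_-/\bar e\to1$ in probability. With probability tending to one, every $k\in\mathcal C_j$ then satisfies

$$
qG^2\phi^{2(k-\tau)}\ge c\,\bar e^{\,j},\qquad j=1,2.
$$

In $\mathcal P_0$, $\bar e=q$ and $G=O_p(1)$. We obtain $k\ge\tau-O_p(1/\rho)$ for $j=1$ and $k\ge\tau-D-O_p(1/\rho)$ for $j=2$. This completes (i).

In general, $qG^2=O_p(T)$ and $\bar e\ge T^{-1/2}$ for large $T$. Thus $k\ge\tau-O_p(\rho^{-1}\log T)$. By (7), $q\ge c/T$, so $D=O(\rho^{-1}\log T)$. Together with (ii), this proves (iii). ∎

**Gaussian alternatives.** Fix a Gaussian benchmark $P$. An *alternative* $P'$ is described by four numbers $(k,q',\theta',v')$:

- the emergence date is $k$;
- for $k<t\le n$, $E\eta_t^2=q'$ and $E\varepsilon_t\eta_t=\theta'$;
- the seed is $N(0,v')$ and is independent of all shocks.

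The shocks are Gaussian. The values of $\phi$, $n$ and $\psi_t$ and the law of the shocks after $n$ are those of $P$. We choose the variances $\sigma_t'^2$ so that $E\xi_t^2$ is the same under $P'$ and $P$. Primes denote quantities computed under $P'$. Put

$$
\mu':=q'+\theta'^2/q'+\rho v' .
$$

We use only alternatives whose visibility date is at most $n-\nu T$, and which are of one of two types:

- type I: $\mu'\to0$;
- type II: $\theta'=q'\le q$ and $v'=0$.

By (A.2), $\sigma_t'^2=\sigma_t^2+O(\rho)$ for both types. By (9), for large $T$ the covariance matrix of $(\varepsilon_t,\eta_t)$ is then well defined and Assumptions 1 and 2 hold. We have $P'\in\mathcal P_1$ if $\theta'=q'$, and $P'\in\mathcal P_0$ if in addition $v'=0$. The benchmark itself is of type II.

Let $\Xi:=\xi-\zeta g$. By (A.1) and $f_n=y_n-b_n$, the whole sample is a function of $b_n$, $\Xi$ and the shocks after $n$. This function is the same for all alternatives.

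Let $B$ and $B'$ be the standard deviations of $b_n$ under $P$ and $P'$. For $x>0$, let $P_x^*$ be the law of the sample generated as follows: $b_n\sim N(0,x^2)$, $\Xi$ and the later shocks are mutually independent, and the last two have their laws under $P$. We write $\mathrm{KL}$ and $\mathrm{TV}$ for the Kullback–Leibler divergence and total variation distance between laws of the sample.

**Lemma 3.** *Let $\Gamma:=\rho\sum_{t\le n}(e_t-e_t')^2+q+\mu'$. For large $T$,*

$$
\mathrm{KL}(P'\,\|\,P^*_{B'})\le C\,\Gamma .
$$

*If $1/4\le B'/B\le4$, then also $\mathrm{KL}(P'\,\|\,P)\le C(1+\Gamma)$. These bounds are uniform over alternatives of type II.*

**Proof of Lemma 3:** Let $\Sigma_1$ and $\Sigma_2$ be covariance matrices with all eigenvalues at least $\lambda>0$. The sum of the two divergences between $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ equals

$$
\tfrac12\operatorname{tr}\big[\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\big]\le\frac{\|\Sigma_1-\Sigma_2\|_F^2}{2\lambda^2}.
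\tag{A.8}
$$

Let $\Sigma'$ be the covariance matrix of $(b_n/B',\Xi)$ under $P'$. Let $\Sigma^*:=\operatorname{diag}(1,\operatorname{Cov}_P\xi)$. Under $P'$, $b_n/B'=Z/\sqrt{\operatorname{Var}Z}$, and $cq'/\rho\le\operatorname{Var}Z\le v'+q'/\rho$.

*Eigenvalues.* For type II, $\Xi=u+(I-H)\eta$. Here $u$ is independent of $(b_n,\eta)$ and $\operatorname{Var}u_t\ge1/K$. For a scalar $a$ and a vector $x$,

$$
\operatorname{Var}(a\,b_n/B'+x^\top\Xi)\ge|x|^2/K+\max(|a|-2|x|,0)^2\ge c(a^2+|x|^2).
$$

Applied to $P$, this also bounds the eigenvalues of $\Sigma^*$ from below.

For type I, write $\Xi=\varepsilon-(H\eta+\zeta g)$. The covariance matrix of the second term has norm at most $q'+\rho v'\to0$. Also, $\operatorname{Cov}(Z,\varepsilon_t)=\phi^{k-t}\theta'\mathbf 1\{t>k\}$, so

$$
\sum_t\operatorname{Cov}(b_n/B',\varepsilon_t)^2\le C\theta'^2/q'\to0 .
$$

Thus $\Sigma'$ differs from $\operatorname{diag}(1,\sigma_1'^2,\ldots,\sigma_n'^2)$ by $o(1)$ in operator norm, and its eigenvalues are bounded away from zero.

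*Frobenius distance.* The difference $\Sigma'-\Sigma^*$ has three parts.

The first is the difference between the two covariance matrices of $\xi$. Its diagonal vanishes by construction. By (A.2) and (A.3), its squared norm is

$$
2\sum_{t\le n}\sum_{s=1}^{t-1}\rho^2\phi^{2(s-t)}(\kappa_t-\kappa_t')^2\le\rho\sum_{t\le n}(\kappa_t-\kappa_t')^2\le C\Big\{\rho\sum_{t\le n}(e_t-e_t')^2+q^2+q'^2\Big\}.
$$

The second is the seed term $v'gg^\top$. Its squared norm is at most $(\rho v')^2\le C\mu'$.

The third consists of the covariances between $b_n/B'$ and $\Xi$. For $t\le k$, $\Xi_t=\varepsilon_t-g_tZ$, so $\operatorname{Cov}(Z,\Xi_t)=-g_t\operatorname{Var}Z$. For $t>k$, $\operatorname{Cov}(Z,\Xi_t)=\phi^{k-t+1}\kappa_t'$, with $|\kappa_t'|\le|\theta'|+q'$. Therefore

$$
\sum_t\operatorname{Cov}(b_n/B',\Xi_t)^2\le\rho\operatorname{Var}Z+\frac{C(\theta'^2+q'^2)}{\rho\operatorname{Var}Z}\le C\mu'.
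$$

Altogether $\|\Sigma'-\Sigma^*\|_F^2\le C\Gamma$. The first claim follows from (A.8), since passing to the sample cannot increase the divergence.

For the second claim, consider $(b_n/B,\Xi)$ under both $P'$ and $P$. Under $P'$ this rescales one coordinate by a factor in $[1/4,4]$. Both covariance matrices therefore have eigenvalues bounded away from zero and lie within squared Frobenius distance $C(1+\Gamma)$ of $\Sigma^*$. Another application of (A.8) completes the proof. ∎

We record a consequence. Apply Lemma 3 and Pinsker's inequality to $P'$ and to $P$ itself. Since $\mathrm{TV}(P_B^*,P_{B'}^*)\to0$ when $B'/B\to1$,

$$
\Gamma\to0\ \text{ and }\ B'/B\to1\quad\text{imply}\quad\mathrm{TV}(P,P')\to0 .
\tag{A.9}
$$

We also use

$$
B'^2=\phi^{2(n-k)}v'+q'\,\frac{\phi^{2(n-k)}-1}{\phi^2-1}.
\tag{A.10}
$$

Put $q_k:=q\phi^{2(k-\tau)}$. If $v'=0$ and $q'=q_k$, the visibility date is unchanged, and (A.10) gives $B'/B\to1$ uniformly in $0\le k\le T_v$.

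**Proof of Theorem 4:** (i) and (ii). For any event $\mathcal E$,

$$
\mathrm{KL}(P'\,\|\,P)\ge P'(\mathcal E)\log\frac1{P(\mathcal E)}-\log2 .
$$

Suppose that every date $k$ in a set $J$ is the emergence date of some $P'\in\mathcal P_0$ with $\mathrm{KL}(P'\,\|\,P)\le C$. Validity and the last display imply that $\min_{k\in J}P(k\in\mathcal C)\ge2c$ for some $c>0$ and all large $T$. Then $E|\mathcal C\cap J|\ge2c|J|$. Since $|\mathcal C\cap J|\le|J|$, it follows that $P(|\mathcal C|\ge c|J|)\ge c$.

For (i), take $J=\{k:\tau-1/\rho\le k\le\tau\}$ and the alternatives $(k,q,q,0)$. Here $\Gamma\le C$ and $1\le B'/B\le4$. For (ii), take $J=\{0,\ldots,\tau\}$ and the alternatives $(k,q_k,q_k,0)$. Here $\Gamma\le\Lambda^2+C$ and $B'/B\to1$. Both families are of type II, so Lemma 3 gives the required bound on the divergence.

(iii) By reducing $M_T$ if necessary, we may assume that $M_Tq^2\to0$ and $M_T/\rho\le\nu T$. Let $J:=\{k:\tau-M_T/\rho\le k\le\tau\}$. For $k\in J$, let $P_k\in\mathcal P_0$ be the alternative $(k,q,q,0)$, and let $Q_k:=P^*_{B\phi^{\tau-k}}$.

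Uniformly in $k\in J$, we have $\Gamma\le M_Tq^2+3q\to0$ and $B'/(B\phi^{\tau-k})\to1$. Lemma 3 gives $\max_{k\in J}\mathrm{TV}(P_k,Q_k)\to0$. In particular, $Q_k(k\in\mathcal C)\ge1-\delta-o(1)$ uniformly in $k\in J$.

Let $p(x):=\sqrt{2/\pi}\exp\{x-\exp(2x)/2\}$ be the density of $\log|N(0,1)|$. Under $Q_k$, the variable $X:=\log|b_n/B|$ has density $p(x-r(\tau-k))$. Let $U$ collect the sign of $b_n$, the vector $\Xi$ and the shocks after $n$. Then $U$ is independent of $X$, its law does not depend on $k$, and $\mathcal C$ is a function of $(X,U)$.

Let $\Pi(\ell)$ be the largest integral of $p$ over a set of Lebesgue measure $\ell$. The density $p$ is positive and unimodal, so $\Pi(\ell)<\Pi(\ell_\delta)=1-\delta$. It also has bounded variation. Hence, whenever $\rho|\mathcal C|\le\ell$,

$$
r\sum_{k\in\mathcal C}p(x-r(\tau-k))\le\Pi(\ell)+Cr\qquad\text{for every }x .
$$

Fix $a>0$. The values of $x$ with $|x-r(\tau-k)|\le a$ for some $k\in J$ lie in an interval of length at most $M_T+2a$. Integrate over these $x$ and over $U$, and use $|J|\ge M_T/\rho$. This gives

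$$
\frac1{|J|}\sum_{k\in J}Q_k\big(k\in\mathcal C,\ \rho|\mathcal C|\le\ell\big)\le\int_{|x|>a}p(x)\,dx+\frac\rho r\Big(1+\frac{2a}{M_T}\Big)\big(\Pi(\ell)+Cr\big).
$$

Letting $T\to\infty$ and then $a\to\infty$, we conclude that

$$
\liminf_{T\to\infty}\ \max_{k\in J}P_k(\rho|\mathcal C|>\ell)\ge1-\delta-\Pi(\ell)>0 .
$$

Take $P_T'$ to be a maximizer.

(iv) Set $b_t=0$ for $t\le\tau$. Given all past shocks, $\Delta y_t\sim N(\rho b_{t-1},\sigma_t^2)$. By the chain rule and convexity of the divergence, the divergence of the law of $(y_1,\ldots,y_k)$ from that of the random walk is at most

$$
\sum_{t\le k}\frac{\rho^2Eb_{t-1}^2}{2\sigma_t^2}\le C\rho\sum_{t\le k}\phi^{2(t-1-T_v)}\le C\phi^{2(k-T_v)}\to0 .
$$

Pinsker's inequality gives the result. ∎

**Proof of Theorem 5:** In each case we give an alternative in the stated class with emergence date $k$, $\Gamma\to0$ and $B'/B\to1$. Validity gives $P'(k\in\mathcal C)\ge1-\delta-o(1)$, and (A.9) transfers this bound to $P$. Note that $\rho Dq^2\le Cq^2\log(1/q)\to0$.

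(i) Take $(k,q_k,q_k,0)$. We have $q_k\sqrt{\rho T}=\phi^{2(k-T_*)}\to0$, so $\mu'=2q_k\to0$. The visibility date is unchanged, and the alternative belongs to $\mathcal P_0$. Moreover $B'/B\to1$ and

$$
\rho\sum_t(e_t-e_t')^2\le\rho T(q^2+q_k^2)\to0 .
$$

(ii) Take $(k,q,q,v')$ with $v':=q(\phi^{2(k-\tau)}-1)/(\phi^2-1)$. Then $\rho v'\le\phi^{2(k-T_v)}\to0$, so $\mu'\to0$. By (9), the visibility date satisfies $k+D\le\tau+2D\le n-\nu T$. The alternative thus belongs to $\mathcal P_1$. By (A.10), $B'=B$. Finally,

$$
\rho\sum_t(e_t-e_t')^2=\rho(k-\tau)q^2\le\rho Dq^2\to0 .
$$

(iii) Take $(k,q_k,\theta',0)$ with $\theta':=(q+\phi q_k)/(\phi+1)$. This choice makes $e_t'=q$ for all $k<t\le n$. Since $q_k\le q$, we have $0<\theta'\le q$ and

$$
\mu'\le q+q^2/q_k=q+\phi^{-2(k-\tau+D)}\to0 .
$$

The visibility date is unchanged, so the alternative belongs to $\mathcal P_2$. Moreover $B'/B\to1$ and

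$$
\rho\sum_t(e_t-e_t')^2=\rho(\tau-k)q^2\le\rho Dq^2\to0 .\qquad\blacksquare
$$
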